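# Minimax Regret in Regular Decision Processes without Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

In a regular decision process (RDP), observations and rewards depend on the whole history through the state of an unknown finite automaton. Existing polynomial guarantees for RDPs rely on restarting the process, while the bounds that apply to a single trajectory are exponential in the number of states. We show that restarts are unnecessary. Suppose that a known $L$-step policy, such as uniform play, separates any two states by $\mu$ in total variation. We give an algorithm that names the hidden state without error at all but $\widetilde O(E^3L^2/\mu^4)$ steps of an infinite trajectory, where $E$ bounds the number of edges of the automaton. On the steps where the state is named, any other algorithm may choose the actions. We prove that the exponent of $\mu$ is optimal. As a consequence, an RDP with $S$ states, $A$ actions and bias span at most $H$ can be learned in $T$ steps with regret $\widetilde O(\sqrt{HSAT})$ plus a polynomial burn-in term. This is the minimax rate of the fully observed problem. In a communicating RDP, the automaton itself can also be recovered in polynomially many steps.

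## 1 Introduction

An agent whose observations are not Markov must find out what to remember while it learns how to act. *Regular decision processes* [1] are a basic model of this problem. An unknown finite automaton reads the actions and observations, and its current state determines the law of the next observation and reward. An agent that knew the automaton would face an ordinary Markov decision process (MDP).

The problem is well studied when the agent can *reset* the automaton to its initial state. A partly learned automaton then tells the agent where it is at the beginning of each episode. The agent can return to an unexplored edge many times and test which state lies behind it. If distinct states are statistically distinguishable, this gives polynomial guarantees [4, 18, 19].

On a single trajectory the argument becomes circular. To learn an edge, the agent must know which state it is leaving. To know its state, it must have learned the edges that it crossed. For deterministic automata, Rivest and Schapire [16] broke this circle with homing sequences. For RDPs, the corresponding question has to our knowledge remained open:

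> *Can a distinguishable RDP be learned from one trajectory in polynomially many steps, and how much regret does the hidden automaton add?*

We answer the first part positively, and show that the automaton adds only a lower-order term. Our contributions are as follows.

- We define the problem of *exact state tracking* and solve it with an algorithm called HOPS (Homing by Online Prediction of Signatures). HOPS takes control for polynomially many steps in total and names the state correctly at every other step. It needs no assumption on mixing, reachability or the smallest transition probability.
- We prove that its cost has the optimal dependence $\mu^{-4}$ on the distinguishability $\mu$, up to logarithms. By comparison, one test between two states takes about $\mu^{-2}$ samples.
- We give two applications. **1)** We obtain regret $\widetilde O(\sqrt{HSAT})$ plus a polynomial burn-in term, which matches the lower bound for MDPs with observed states. **2)** We recover the automaton of a communicating RDP in polynomially many steps.

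All guarantees count interactions with the environment. The running time is exponential (see Sect. 3.2).

**Related work.** Ronca and De Giacomo [18] gave the first PAC algorithm for RDPs. It uses resets, and its bound depends on the probability of reaching each state by uniform play. Ronca, Paludo Licks and De Giacomo [19] direct the exploration by pairing an automaton learner with an MDP learner. Their modular design is the closest to ours, but it is episodic and takes its certainty about the state from the reset. Offline learning of RDPs [3, 7] is also episodic.

Without resets, one can treat every automaton as a candidate state representation [14, 15] or a candidate environment [12]. The resulting bounds grow polynomially with the number of candidates, and hence exponentially with the number of states, as noted in [7]. The reset-free algorithm of [8] for partially observable MDPs is asymptotically optimal but has no polynomial guarantee for this class.

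The reset-free automata learners of [6, 16, 17] require the next state to be determined by the current state and action. Among them, [6, 17] allow noisy outputs, and [6] is given a distinguishing sequence, which is the analogue of our Asm. 1. In an RDP the transitions also depend on random observations, so repeating an action sequence does not repeat a path. Identifiability in the uncontrolled case is studied in [21].

## 2 Problem Definition

An RDP has a set $\mathcal Q$ of $S$ states, a set $\mathcal A$ of $A$ actions and a set $\mathcal Y$ of $Y\ge2$ observations. It starts in a state $q_1$. At time $t$ the agent plays $a_t$, and then

$$y_t\sim p(\cdot\mid q_t,a_t),\qquad q_{t+1}=\tau(q_t,a_t,y_t).$$

The agent sees only $y_t$. The reward is part of the observation, so it equals $r(y_t)$ for a known function $r:\mathcal Y\to[0,1]$. Neither $p$ nor $\tau$ is known, and the process is never restarted. The agent knows an upper bound $n\ge S$. A triple $(q,a,y)$ is an *edge*, and we set $E:=nAY$.

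A *probe* is a known policy that runs for $L$ steps. It may be randomized and may depend on what has happened since it began. The *signature* $P_q$ of a state $q$ is the law of the $L$ action–observation pairs that the probe produces from $q$. We write $\|\cdot\|$ for total variation distance.

**Assumption 1.** For a known $\mu\in(0,1]$, all states $q\ne q'$ satisfy $\|P_q-P_{q'}\|\ge\mu$.

The assumption in [18] is that, under uniform play, some single trace has probabilities from $q$ and $q'$ that differ by $\mu$. If these traces have length at most $L$, it implies Asm. 1.

Some condition of this kind is necessary. Consider a combination lock that pays nothing until a secret word of $k$ binary actions is played. A sequence of $T$ actions contains at most $T$ of the $2^k$ words, so the regret stays linear for exponentially long.

We separate finding the state from using it. A *tracker* runs alongside an arbitrary algorithm, called the *client*. Before each action, the tracker declares the time $t$ either *busy* or *free*. At a busy time it chooses the action itself. At a free time it announces a label $u_t\in\mathbb N$, and the client chooses the action.

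**Definition 1.** A tracker is *$(W,\delta)$-valid* if, for every RDP with at most $n$ states that satisfies Asm. 1 and for every client, the following hold with probability at least $1-\delta$:

1. for all free times $t,t'$, we have $u_t=u_{t'}$ if and only if $q_t=q_{t'}$;
2. at most $W$ times of the infinite trajectory are busy.

We first state a lower bound, proved in App. C.

**Lemma 1.** *For every $\mu\le1/320$ there are $n,Y=O(\log(1/\mu))$ such that, with $A=L=1$, every $(W,0.01)$-valid tracker has $W\ge10^{-9}\mu^{-4}$.*

The construction has a short corridor that takes about $\mu^{-2}$ crossings to learn. Until it is learned, each crossing leaves the tracker unsure of the state for another $\mu^{-2}$ steps.

## 3 Online Learning for State Tracking

We now describe the tracker and bound its cost.

### 3.1 The HOPS Algorithm

HOPS has one integer parameter $B$. Set

$$J:=6EB,\qquad U:=J(B+1),\qquad G:=YL(U+1),$$

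and let $B$ be the least positive integer with

$$B\ \ge\ \frac{3100\,L}{\mu^2}\Big(E\ln\big(n(G+Y)\big)+\ln\frac6\delta\Big).\tag{1}$$

The right side is logarithmic in $B$, so $B=\widetilde O(EL/\mu^2)$. Throughout, $\widetilde O$ hides factors polylogarithmic in the problem parameters and $1/\delta$.

The algorithm maintains a list of labels $1,2,\dots$, a partial transition table $\hat\tau$ on these labels, and a counter $\kappa_t$. The counter records for how many consecutive steps the labels have agreed with the table. The list and the table start empty. The symbol $\bot$ means "no label", and the table has no entries for it. We set $u_0=\bot$ and $\kappa_0=0$.

> **Algorithm 1: HOPS.** At each time $t\ge1$, let $e=(u_{t-1},a_{t-1},y_{t-1})$ and do the following.
>
> 1. **Label.** If $\kappa_{t-1}\ge B$ and $\hat\tau(e)$ is defined, set $u_t=\hat\tau(e)$. Otherwise $t$ is a *query time*, and $u_t$ is given by Steps 1 and 2 below.
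> 2. **Compare.** If $\hat\tau(e)$ is defined and equals $u_t$, set $\kappa_t=\kappa_{t-1}+1$. Otherwise $t$ is a *break*, and $\kappa_t=0$.
> 3. **Vote.** If $\hat\tau(e)$ is undefined and $u_{t-1},u_t\ne\bot$, add one vote to the pair $(e,u_t)$. If this pair now has $2B+1$ votes, set $\hat\tau(e)=u_t$ permanently.
> 4. **Toss.** Draw an independent $\xi_t\sim\mathrm{Bernoulli}(1/L)$. If $\xi_t=1$, abandon any running probe. If $\xi_t=1$ and $t$ is a query time, launch a new probe.
> 5. **Act.** If a probe is running, play its next action; the probe is *completed* after its $L$-th observation. If no probe is running and $t$ is a query time, play a fixed action. In both cases $t$ is busy. Otherwise $t$ is free.

**Step 1: predict the signature.** Let $\mathcal M$ be the set of RDPs on the states $\{1,\dots,n\}$ that start in state $1$ and whose observation probabilities are positive multiples of $1/(G+Y)$. Then $|\mathcal M|\le(n(G+Y))^E$.

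Each $M\in\mathcal M$ has its own current state, obtained by running its transition function on the entire history. Let $P_t^M$ be the signature of that state in $M$. If the probes completed so far were launched at times $t_i$ and had outcomes $\omega_i$, the prediction is the Bayes mixture

$$\hat P_t:=\sum_{M\in\mathcal M}w_t(M)P_t^M,\qquad w_t(M)\propto\prod_iP^M_{t_i}(\omega_i).$$

**Step 2: turn the prediction into a label.** Call $\hat P_t$ *popular* if at least $B+1$ query times $s\le t$ satisfy $\|\hat P_s-\hat P_t\|\le\mu/8$. If $\hat P_t$ is not popular, set $u_t=\bot$. Otherwise, let $u_t$ be the first label whose *representative* is within $\mu/2$ of $\hat P_t$. If there is no such label, let $u_t$ be a new label with representative $\hat P_t$.

The following property holds by construction, since at a free time $\kappa_t>B$ and no probe is running.

**(F)** If $t$ is free, then $t+1$ is free exactly when $\hat\tau(u_t,a_t,y_t)$ is already defined. In that case $u_{t+1}$ equals this entry and the table does not change. Otherwise $t+1$ is both a query time and a break.

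### 3.2 Tracking Guarantee of HOPS

**Theorem 1.** *Under Asm. 1 and for any client, with probability at least $1-\delta$ there is an injective map $\iota$ from labels to states such that the following hold along the whole trajectory.*

*(a) At every free time, $\iota(u_t)=q_t$. Every entry of the table is correct, that is, $\iota(\hat\tau(u,a,y))=\tau(\iota(u),a,y)$.*

*(b) The busy times form at most $J$ intervals, and their number is at most*
$$W:=12EB^2=\widetilde O\Big(\frac{E^3L^2}{\mu^4}\Big).$$

*(c) Once a triple $(u,a,y)$ has occurred at $4B+1$ free times, $\hat\tau(u,a,y)$ is defined before the next action.*

*In particular, HOPS is $(W,\delta)$-valid.*

**Proof idea.** Call a query time a *mistake* if $\|\hat P_t-P_{q_t}\|>\mu/16$. Each query time launches a completed probe with probability of order $1/L$. The classical bound on the cumulative error of a Bayes mixture [9, 23] then limits the total number of mistakes to $B$. This bound holds wherever the probes happen to start, so it needs no reset.

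The tracker does not know which predictions are mistakes, but the determinism of $\tau$ lets it work around them. Among $2B+1$ votes for an entry, one has correct labels at both ends, so the table is correct. Among $B+1$ consecutive labels that follow the table, one is correct, and hence so are all the later ones. Such a run of labels plays the role of a homing sequence. Finally, there are $O(EB)$ breaks, and each costs $O(B)$ busy steps. The full proof is in App. B.

**Interpretation of Thm. 1.** The bound does not depend on the length of the trajectory, on the client, or on how rarely an edge is crossed. An edge that first appears very late makes the tracker busy again, within the same total budget. By Lem. 1, the exponent of $\mu$ cannot be lowered in any bound polynomial in $E$, $L$ and $1/\mu$.

Thm. 1 converts a predictor with few mistakes into one that abstains rarely and never errs. The latter is the "knows what it knows" criterion of [13]. For general hypothesis classes, such a conversion can have exponential cost [13].

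**Computation.** Step 1 sums over exponentially many models, and Step 2 compares distributions on exponentially many outcomes. Polynomial time should not be expected under Asm. 1, even with resets. The noisy-parity automata of [11], run cyclically with their position displayed, satisfy it with $L\le n$ and constant $\mu$. Recovering such an automaton reveals the parity.

## 4 Applications of HOPS

We now pair HOPS with two clients. Both use the labels, the table $\hat\tau$ and the observations made at free times. We call these observations *free samples*.

### 4.1 Regret Minimization

**Assumption 2.** For a known $H\ge1$, there are $g^\star\in[0,1]$ and $v^\star:\mathcal Q\to[0,H]$ such that, for all $q$,

$$g^\star+v^\star(q)=\max_a\sum_yp(y\mid q,a)\big[r(y)+v^\star(\tau(q,a,y))\big].\tag{2}$$

This is the average-reward optimality equation of the MDP induced on $\mathcal Q$. It has a solution whenever that MDP is weakly communicating, and its diameter is a valid choice of $H$ when finite. The gain $g^\star$ is optimal among all history-dependent policies.

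**Definition 2.** The regret after $T$ steps is $R_T:=Tg^\star-\mathbb E\sum_{t=1}^Tr(y_t)$.

An MDP algorithm cannot simply be attached to the tracker. The next label is withheld exactly when an edge is missing from the table, so the labelled transitions form a biased sample. The *observations* at free times have no such bias. Our client therefore estimates $p$ from them and fills in the missing entries of the table optimistically (App. D).

**Theorem 2.** *Under Asm. 1 and 2, for every $T\ge2$, HOPS with $\delta=1/T$ and the client of App. D achieves*

$$R_T=O\big(\sqrt{HSAT}\,\log(ET)\big)+\widetilde O\Big(\frac{HE^2L}{\mu^2}+\frac{E^3L^2}{\mu^4}\Big).$$

We make three remarks.

- **The leading term is optimal up to the logarithm.** For $S,A\ge10$, $D\ge20\log_AS$ and $T\ge DSA$, every algorithm has regret at least $0.015\sqrt{DSAT}$ on some MDP of diameter $D$ with binary rewards [10, Thm. 5]. Such an MDP is an RDP whose observation consists of the current state, the next state and the reward. It satisfies our assumptions with $L=\mu=1$ and $H=D$.
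- **The hidden automaton affects only the burn-in.** The leading term involves the true number of states $S$. It is independent of $\mu$ and $L$, and logarithmic in $n$ and $Y$. In contrast, applying [14, 15] to the class of all automata multiplies $\sqrt T$ by a factor exponential in $n$.
- **For large $T$, the parameters $n$, $L$ and $\mu$ need not be known.** Call an RDP *minimal* if no two states generate the same law under uniform play. Since there are finitely many pairs of states, a minimal RDP satisfies Asm. 1 with the uniform probe for all large $L$ and small $\mu$. Taking $n=L=1/\mu=\lceil\ln T\rceil$ makes the burn-in polylogarithmic in $T$, which gives the following result.

**Corollary 1.** *There is an algorithm, given only $T$, $H$, $\mathcal A$, $\mathcal Y$ and $r$, with the following property. On every minimal RDP that satisfies Asm. 2, its regret is at most $C\sqrt{HSAT}\log T$ for all sufficiently large $T$, where $C$ is an absolute constant.*

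### 4.2 Identification of the Automaton

To recover the whole model, the agent must be able to reach all of it.

**Assumption 3.** For a known integer $D\ge1$ and all states $q,q'$, some policy on $\mathcal Q$ reaches $q'$ from $q$ in at most $D$ expected steps.

**Definition 3.** A pair $(\hat\tau,\hat p)$ is an *$(\varepsilon,\eta)$-model* if there is a bijection $\iota$ from its labels to $\mathcal Q$ such that:

1. every entry of $\hat\tau$ is correct;
2. $\hat\tau(u,a,y)$ is defined whenever $p(y\mid\iota(u),a)\ge\eta$;
3. $\|\hat p(\cdot\mid u,a)-p(\cdot\mid\iota(u),a)\|\le\varepsilon$ for all $u,a$.

The client collects a prescribed number of free samples from each state–action pair. Following Tarbouriech et al. [20], it treats all under-sampled pairs as a single goal, to which we add the edges missing from the table. It plans on the well-sampled part of the model, as in R-max [2]. Details are in App. E.

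**Theorem 3.** *Under Asm. 1 and 3, let $\varepsilon\in(0,1)$ and $\eta\in(0,1/Y]$. With probability at least $1-4\delta$, HOPS with the client of App. E outputs an $(\varepsilon,\eta)$-model after*

$$\widetilde O\Big(\frac{DE}{\varepsilon^2}+D^2E+\frac{DnAEL}{\eta\mu^2}+\frac{E^3L^2}{\mu^4}\Big)$$

*steps of a single trajectory.*

If every nonzero observation probability is at least $\eta$, the transition graph is recovered exactly. In terms of interactions, this extends reset-free learning with a distinguishing sequence [6] to transitions driven by random observations. Compared with [18], it removes the resets and replaces the inverse reachability under uniform play by $D$, which can be exponentially smaller. For $A=1$, it learns a probabilistic deterministic automaton from one stream.

## 5 Conclusion

Under state distinguishability, the hidden state of an RDP can be tracked exactly on one trajectory at a total cost that does not grow with time. Resets are therefore unnecessary for polynomial sample complexity, and the minimax regret has the same leading term as in an MDP, up to a logarithm.

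Two quantitative questions remain. Lem. 1 settles the exponent of $\mu$ for exact tracking, but not the exponents of $E$ and $L$. It also does not apply to the burn-in of Thm. 2, which a learner that tolerates a few wrong labels might reduce.

## References

[1] R. Brafman and G. De Giacomo. Regular decision processes: a model for non-Markovian domains. *IJCAI*, 2019.

[2] R. Brafman and M. Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*, 2002.

[3] R. Cipollone, A. Jonsson, A. Ronca and M. S. Talebi. Provably efficient offline reinforcement learning in regular decision processes. *NeurIPS*, 2023.

[4] A. Clark and F. Thollard. PAC-learnability of probabilistic deterministic finite state automata. *JMLR*, 2004.

[5] T. Cover and J. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

[6] T. Dean, D. Angluin, K. Basye, S. Engelson, L. Kaelbling, E. Kokkevis and O. Maron. Inferring finite automata with stochastic output functions and an application to map learning. *Machine Learning*, 1995.

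[7] A. Deb, R. Cipollone, A. Jonsson, A. Ronca and M. S. Talebi. Tractable offline learning of regular decision processes. arXiv:2409.02747, 2024.

[8] E. Even-Dar, S. Kakade and Y. Mansour. Reinforcement learning in POMDPs without resets. *IJCAI*, 2005.

[9] M. Hutter. *Universal Artificial Intelligence*. Springer, 2005.

[10] T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.

[11] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire and L. Sellie. On the learnability of discrete distributions. *STOC*, 1994.

[12] T. Lattimore, M. Hutter and P. Sunehag. The sample-complexity of general reinforcement learning. *ICML*, 2013.

[13] L. Li, M. Littman, T. Walsh and A. Strehl. Knows what it knows: a framework for self-aware learning. *Machine Learning*, 2011.

[14] O.-A. Maillard, P. Nguyen, R. Ortner and D. Ryabko. Optimal regret bounds for selecting the state representation in reinforcement learning. *ICML*, 2013.

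[15] R. Ortner, M. Pirotta, A. Lazaric, R. Fruit and O.-A. Maillard. Regret bounds for learning state representations in reinforcement learning. *NeurIPS*, 2019.

[16] R. Rivest and R. Schapire. Inference of finite automata using homing sequences. *Information and Computation*, 1993.

[17] D. Ron and R. Rubinfeld. Exactly learning automata of small cover time. *Machine Learning*, 1997.

[18] A. Ronca and G. De Giacomo. Efficient PAC reinforcement learning in regular decision processes. *IJCAI*, 2021.

[19] A. Ronca, G. Paludo Licks and G. De Giacomo. Markov abstractions for PAC reinforcement learning in non-Markov decision processes. *IJCAI*, 2022.

[20] J. Tarbouriech, M. Pirotta, M. Valko and A. Lazaric. A provably efficient sample collection strategy for reinforcement learning. *NeurIPS*, 2021.

[21] P. Wieczyński. Identifiability of finite-state ε-machines from finite summaries. arXiv:2609.06735, 2026.

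[22] G. Zamir, M. Zurek and Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.

[23] T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Annals of Statistics*, 2006.

[24] Z. Zhang and X. Ji. Regret minimization for reinforcement learning by evaluating the optimal bias function. *NeurIPS*, 2019.

---

# Appendix

## A Auxiliary Results

For distributions $p,p'$ and a function $f$ on a finite set, write $pf=\sum_yp(y)f(y)$, and let $\mathbb V_p(f)$ be the variance of $f$ under $p$. The Hellinger distance $d$ is the metric given by $d^2(p,p')=\sum_y\big(\sqrt{p(y)}-\sqrt{p'(y)}\big)^2$. We use the standard relations

$$\sum_y\sqrt{p(y)p'(y)}=1-\tfrac12d^2(p,p'),\qquad\|p-p'\|^2\le d^2(p,p')\le\mathrm{KL}(p\,\|\,p').\tag{3}$$

Let $\hat p_m$ be the empirical distribution of $m$ independent draws from a distribution $p$ on $\mathcal Y$. By [5, Thm. 11.2.1] and Eq. 3,

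$$\mathbb P\big(d^2(\hat p_m,p)>x\big)\le(m+1)^Ye^{-mx}.\tag{4}$$

Whether a time is free is decided before its observation is drawn. We may therefore regard the successive free samples of each pair $(q,a)$ as read from an i.i.d. list drawn in advance.

We also use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.

**Lemma 2.** *If $f$ takes values in an interval of length $R$, then*

$$|(p'-p)f|\le2\sqrt{\mathbb V_p(f)}\;d(p,p')+R\,d^2(p,p'),\qquad\mathbb V_{p'}(f)\le2\mathbb V_p(f)+2R^2d^2(p,p').$$

*Proof.* Subtract a constant so that $pf=0$. Then $|f|\le R$. Put $z=\sqrt{p'}-\sqrt p$. The first bound follows from $p'-p=2\sqrt p\,z+z^2$ and the Cauchy–Schwarz inequality. The second follows from $\mathbb V_{p'}(f)\le p'f^2$ and $p'\le2p+2z^2$. ∎

## B Proof of Theorem 1

Recall that a query time $t$ is a mistake if $\|\hat P_t-P_{q_t}\|>\mu/16$. Let $\mathcal E_t$ be the event that at most $B$ of the times $1,\dots,t$ are mistakes. This event is determined before $\xi_t$ and $y_t$ are drawn.

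### B.1 From few mistakes to exact tracking

**Lemma 3.** *On $\mathcal E_t$, properties (a)–(c) of Thm. 1 hold up to time $t$, and at most $U$ of the times $1,\dots,t$ are query times.*

*Proof.* All times in this proof are at most $t$.

**Labels correspond to states.** A popular prediction is within $\mu/8$ of $B+1$ predictions, and one of these is not a mistake. It is therefore within $3\mu/16$ of the signature of some state. By Asm. 1 this state is unique, and we call it the *owner* of the prediction.

Two popular predictions with the same owner are within $3\mu/8$ of each other. Two with different owners are at least $5\mu/8$ apart. Hence the threshold $\mu/2$ in Step 2 gives two popular predictions the same label exactly when they have the same owner. Let $\iota(u)$ be the owner of the representative of $u$. This map is injective.

Call $u_s$ *right* if $u_s\ne\bot$ and $\iota(u_s)=q_s$. Call it *wrong* if $u_s\ne\bot$ and $\iota(u_s)\ne q_s$. If a query time $s$ is not a mistake and its prediction is popular, then the owner is $q_s$. So at most $B$ query times have wrong labels.

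Call a query time *bad* if its label is wrong or is $\bot$. Fix a state $q$, and consider the query times in state $q$ that are not mistakes. Their predictions are pairwise within $\mu/8$, so all but the first $B$ of them are popular. It follows that

$$\text{at most }2B\text{ bad times occur in any one state, and at most }(n+1)B\text{ in total.}\tag{5}$$

**Property (a).** We show by induction on time that all labels at non-query times are right and all table entries are correct. As long as the first claim holds, there are at most $B$ wrong labels in total.

Let $s$ be a non-query time. Since $\kappa_{s-1}\ge B$, the $B+1$ labels $u_{s-1-B},\dots,u_{s-1}$ differ from $\bot$, and each of $u_{s-B},\dots,u_s$ is obtained from its predecessor by an entry defined before time $s$. One of the $B+1$ labels is right, and those entries are correct. All later labels in the sequence are therefore right, including $u_s$.

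Now suppose that an entry is defined at time $s$. Its $2B+1$ votes were cast at distinct times. A wrong label takes part in at most two votes, once as source and once as target. Some vote therefore had right labels at both ends, and the entry is correct.

This completes the induction. Free times are non-query times, so (a) follows.

**Property (b).** We count the breaks. Time $1$ is a break. By Eq. 5, there are at most $2(n+1)B$ breaks $s\ge2$ for which $s-1$ or $s$ is bad.

At any other break $s$, both $u_{s-1}$ and $u_s$ are right. The entry $\hat\tau(u_{s-1},a_{s-1},y_{s-1})$ must then be undefined, since otherwise it would equal $u_s$ by correctness and injectivity. So the break casts a vote for the correct value of this entry. This happens at most $2B+1$ times for each of the at most $E$ edges. As $n+1\le E$, the number of breaks is at most

$$1+2(n+1)B+E(2B+1)\le6EB=J.$$

A query time $s$ either is a break or has $\kappa_{s-1}<B$. In both cases $\kappa_s\le B$, so $s$ is at most $B$ steps after a break. There are thus at most $J(B+1)=U$ query times.

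A busy time is at most $L-1$ steps after a query time, and so at most $B+L-1$ steps after a break. Since $L\le B$, there are at most $J(B+L)\le12EB^2$ busy times. By (F), every maximal interval of busy times starts with a break, so there are at most $J$ such intervals.

**Property (c).** Suppose that $(u,a,y)$ has occurred at $4B+1$ free times, and that its entry is still undefined after the last occurrence has been processed. By (F), each occurrence was followed by a query time, always in the state $\tau(\iota(u),a,y)$. By Eq. 5, at least $2B+1$ of these query times had a right label. They all voted for the same value, which would have defined the entry. This is a contradiction. ∎

### B.2 Bounding the number of mistakes

**Lemma 4.** *With probability at least $1-\delta$, at most $B$ of the first $U+1$ query times are mistakes.*

*Proof.* **A good model.** For each pair $(q,a)$, choose integers $k_y\ge\lfloor Gp(y\mid q,a)\rfloor+1$ with sum $G+Y$. Then

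$$\frac{k_y}{G+Y}\ge e^{-Y/G}\,p(y\mid q,a).$$

Number the states so that $q_1$ is state $1$, keep the true transition function, and add unreachable states if $S<n$. This gives a model $M^\circ\in\mathcal M$ whose current state is always the true one. The probe chooses its actions by the same rule in every model, and $LY/G=1/(U+1)$. Hence, for every time $t$ and probe outcome $\omega$,

$$P_t^{M^\circ}(\omega)\ge e^{-1/(U+1)}P_{q_t}(\omega).\tag{6}$$

**Mistakes at launches.** Let $t_1<t_2<\cdots$ be all the launch times. Write $\hat P_i=\hat P_{t_i}$ and $P_i=P_{q_{t_i}}$. Let $\mathcal G_i$ be the information available just after the toss at time $t_i$. Put

$$Z_i=\begin{cases}\sqrt{\hat P_i(\omega_i)/P_i(\omega_i)}&\text{if probe }i\text{ is completed with outcome }\omega_i,\\ 1&\text{if it is abandoned.}\end{cases}$$

Probe $i$ has been completed or abandoned by the time of the next launch, so $Z_i$ is $\mathcal G_{i+1}$-measurable.

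The probe is completed exactly when the next $L-1$ coins are all $0$. Given $\mathcal G_i$, this has probability $c=(1-1/L)^{L-1}\ge1/3$, with $c=1$ when $L=1$. The coins are independent of the environment and of the probe's own randomness. So, given completion, $\omega_i$ has law $P_i$. By Eq. 3,

$$\mathbb E[Z_i\mid\mathcal G_i]=1-\tfrac c2\,d^2(\hat P_i,P_i)\le\exp\big(-\tfrac16\|\hat P_i-P_i\|^2\big).$$

Thus $\prod_{i\le m}Z_i\exp\big(\frac16\|\hat P_i-P_i\|^2\big)$ is a nonnegative supermartingale, where a launch that never occurs contributes the factor $1$. With probability at least $1-\delta/2$ it never exceeds $2/\delta$.

Let $m\le U+1$, and let $\prod'$ denote the product over the completed probes among the first $m$. The Bayes predictions telescope, and Eq. 6 gives

$${\prod}'\hat P_i(\omega_i)=\frac1{|\mathcal M|}\sum_{M\in\mathcal M}{\prod}'P^M_{t_i}(\omega_i)\ \ge\ \frac1{e|\mathcal M|}{\prod}'P_i(\omega_i).$$

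So $\prod_{i\le m}Z_i\ge(e|\mathcal M|)^{-1/2}$. With probability at least $1-\delta/2$, we conclude that

$$\sum_{i\le U+1}\|\hat P_i-P_i\|^2\le6\ln(2/\delta)+3\ln(e|\mathcal M|).\tag{7}$$

**All mistakes.** Let $I_t$ indicate that $t$ is a mistake and is among the first $U+1$ query times. It is determined before $\xi_t$ is drawn. Moreover,

$$\mathbb E\,e^{-\xi_t}=1-\frac{1-1/e}{L}\le e^{-1/(2L)}.$$

Hence $\exp\big(\sum_{s\le t}I_s(\frac1{2L}-\xi_s)\big)$ is a supermartingale. With probability at least $1-\delta/2$,

$$\sum_tI_t\le2L\Big(\sum_tI_t\xi_t+\ln\frac2\delta\Big).$$

A time with $I_t\xi_t=1$ is one of the first $U+1$ launches, and it contributes more than $\mu^2/256$ to the left side of Eq. 7. On the two events together, Eq. 1 gives

$$\sum_tI_t\le\frac L{\mu^2}\Big(3074\ln\frac2\delta+1536\ln(e|\mathcal M|)\Big)\le\frac{3100L}{\mu^2}\ln\frac{6|\mathcal M|}\delta\le B.\qquad∎$$

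### B.3 From Lemmas 3 and 4 to Theorem 1

Work on the event of Lem. 4. If there were a $(U+1)$-th query time $t$, then $\mathcal E_t$ would hold, and Lem. 3 would allow only $U$ query times up to $t$. So there are at most $U$ query times in all. Hence $\mathcal E_t$ holds for every $t$, and Lem. 3 gives (a)–(c). ∎

## C Lower Bound

We prove Lem. 1. Let $R=2^k$ be the largest power of two with $R\le1/(1600\mu^2)$. Then $R\ge64$ and $R>1/(3200\mu^2)$. There is a single action. An observation is a triple $(j,z,\sigma)$, made of a position $j\in\{1,\dots,k+1\}$, a bit $z$ and a sign $\sigma$. Given the state, the bit and the sign are independent.

**The base process.** The process $M_0$ has states $1,\dots,k+1$ and starts in state $1$. State $j$ displays position $j$ and a uniform sign. A state $j\le k$ emits a uniform bit and moves to $j+1$. State $k+1$ emits $z=1$ with probability $1/R$ and then moves to state $1$. Otherwise it emits $z=0$ and stays.

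A *round* runs from one visit to state $1$ until the next. Its *word* consists of its first $k$ bits. Its remaining steps are its *waiting steps*, and their expected number is $R$.

**The alternatives.** For $x\in\{0,1\}^k$, the process $M_x$ has additional states $2',\dots,(k+1)'$. It is in $j'$ instead of $j$ exactly when the first $j-1$ bits of the current round agree with $x$. State $j'$ displays position $j$ and emits bits as state $j$ does, but its sign has mean $2\mu$.

States at different positions have disjoint observations, and the signatures of $j$ and $j'$ are at distance $\mu$. All these processes therefore satisfy Asm. 1 with $L=1$, $n=2k+1$ and $Y=4(k+1)$.

**Change of measure.** Let $\mathbb P_0$ and $\mathbb P_x$ be the laws of the first $R$ rounds, together with the tracker's randomness. Positions and bits have the same law under both. Given these, the signs are independent, and their laws differ only at the steps where $M_x$ is in a primed state. The expected number of such steps is

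$$R\Big(\sum_{j=2}^k2^{-(j-1)}+2^{-k}R\Big)\le2R.$$

Each contributes $-\frac12\ln(1-4\mu^2)\le4\mu^2$ to the divergence. So $\mathrm{KL}(\mathbb P_0\|\mathbb P_x)\le8R\mu^2\le1/200$, and Pinsker's inequality gives $\|\mathbb P_0-\mathbb P_x\|\le0.05$.

**Few words receive labels.** Consider a $(W,0.01)$-valid tracker during the first $R$ rounds. Let $F_x$ be the event that two free waiting steps receive the same label, one in a round with word $x$ and one in a round with another word. In $M_x$ these two steps have different states. Hence $\mathbb P_x(F_x)\le0.01$, and so $\mathbb P_0(F_x)\le0.06$.

Call a word *labelled* if some round with that word has a free waiting step. Let $Z\le R$ be the number of labelled words. When the tracker is correct on $M_0$, all free waiting steps have the same label. If in addition $Z\ge2$, then $F_x$ occurs for every labelled word $x$. Therefore

$$\mathbb E_0Z\le1+\sum_x\mathbb P_0(F_x)+0.01R\le1+0.07R.$$

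**Many words have long rounds.** Call a round *long* if it has more than $R/2$ waiting steps. This has probability $(1-1/R)^{R/2}\ge1/2$, independently of its word. A given word thus occurs in a long round with probability at least $1-(1-\frac1{2R})^R\ge0.39$.

Let $Z'\le R$ count the words that occur in a long round and are not labelled. Then $\mathbb E_0Z'\ge0.32R-1\ge0.3R$, and hence $\mathbb P_0(Z'\ge R/10)\ge0.2$. Each such word accounts for more than $R/2$ busy times. So, with probability at least $0.2$, at least $R^2/20$ times are busy. Validity forces $W\ge R^2/20\ge10^{-9}\mu^{-4}$. ∎

## D Application: Regret Minimization

We prove Thm. 2. Optimism over models constrained through their own bias functions goes back to [24]. The variance argument below is of the kind used for MDPs in [22, 24]. We give it in full because it must accommodate busy periods and missing table entries.

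### D.1 The client

Let $\ell=\ln(4ET^2)$ and $\phi_{q,a}(y)=r(y)+v^\star(\tau(q,a,y))\in[0,2H]$. For a pair $(q,a)$, write $p=p(\cdot\mid q,a)$ and $\phi=\phi_{q,a}$, and let $\hat p_m$ be the empirical law of its first $m$ free samples. Consider the inequalities

$$d^2(\hat p_m,p)\le\frac{2Y\ell}m,\qquad|(\hat p_m-p)\phi|\le\sqrt{\frac{2\mathbb V_p(\phi)\ell}m}+\frac{2H\ell}m.\tag{8}$$

For a fixed pair and a fixed $m\le T$, they fail with probability at most $3e^{-\ell}$, by Eq. 4 and Bernstein's inequality. So they hold for all pairs and all $m\le T$ with probability at least $1-1/T$.

The client splits the free times into *segments*. A segment ends when the tracker becomes busy, or when the number of free samples of some label–action pair reaches a power of two.

A *candidate* is a tuple $(\tilde\tau,\tilde p,\tilde g,\tilde v)$ on the states $\{1,\dots,n\}$ with the following properties. We write $\tilde\phi_{u,a}(y)=r(y)+\tilde v(\tilde\tau(u,a,y))$.

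1. The transition function $\tilde\tau$ extends the current table $\hat\tau$.
2. We have $\tilde g\in[0,1]$ and $\tilde v\in[0,H]^n$, and the tuple satisfies Eq. 2.
3. For every pair $(u,a)$ whose current number $m$ of free samples is positive, Eq. 8 holds with $\tilde p(\cdot\mid u,a)$ and $\tilde\phi_{u,a}$ in place of $p$ and $\phi$.

The set of candidates is compact. At the start of each segment, the client selects a candidate with the largest $\tilde g$. During the segment it plays

$$a_t\in\arg\max_a\ \tilde p(\cdot\mid u_t,a)\,\tilde\phi_{u_t,a}.$$

If there is no candidate, or there are more than $n$ labels, it plays a fixed action.

### D.2 Proof of Theorem 2

Let $\mathcal T$ be the set of free times $t\le T$ such that $\mathcal E_t$ holds and Eq. 8 holds for all sample counts reached before $t$. Membership of $t$ in $\mathcal T$ is determined before $y_t$ is drawn. By Lem. 3, the set $\mathcal T$ is a union of at most

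$$K:=J+SA(1+\log_2T)$$

intervals, each contained in one segment. With probability at least $1-2/T$, it omits at most $W$ of the first $T$ times. So the expected number of omitted times is at most $W+2$. We write $\mathbb S[x_t]:=\mathbb E\sum_{t\in\mathcal T}x_t$.

**Optimism.** Consider a segment that starts at a time in $\mathcal T$. Extend $\iota$ to a surjection $\bar\iota:\{1,\dots,n\}\to\mathcal Q$. Choose a right inverse $\jmath$ of $\bar\iota$ with $\jmath(\iota(u))=u$ for all existing labels $u$. Define

$$\tilde\tau(u,a,y)=\jmath\big(\tau(\bar\iota(u),a,y)\big),\quad\tilde p(\cdot\mid u,a)=p(\cdot\mid\bar\iota(u),a),\quad\tilde g=g^\star,\quad\tilde v=v^\star\circ\bar\iota.$$

This tuple is a candidate, by Lem. 3, Eq. 2 and Eq. 8. Hence the selected candidate has $\tilde g\ge g^\star$.

**Notation.** For $t\in\mathcal T$, tildes refer to the candidate in use. Let $p_t,\phi_t$ belong to the pair $(q_t,a_t)$, and let $\tilde p_t,\tilde\phi_t$ belong to $(u_t,a_t)$. Write $\mathbb V_t$ for variance under $p_t$. Define

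$$v_t=v^\star(q_t),\qquad v'_t(y)=v^\star(\tau(q_t,a_t,y)),\qquad f_t=\tilde v(u_t)-v_t,\qquad f'_t=\tilde\phi_t-\phi_t,$$

$$\Delta_t=g^\star+v_t-p_t\phi_t,\qquad\Gamma_t=\Delta_t+\tilde g-g^\star,\qquad e_t=(\tilde p_t-p_t)\tilde\phi_t.$$

By Eq. 2 and optimism, $\Gamma_t\ge\Delta_t\ge0$. The choice of $a_t$ gives $\tilde g+\tilde v(u_t)=\tilde p_t\tilde\phi_t$. Therefore

$$v_t-p_tv'_t=p_tr-g^\star+\Delta_t,\qquad f_t-p_tf'_t=e_t-\Gamma_t.\tag{9}$$

**Telescoping.** Let $(w,w')$ be either $(v,v')$ or $(f,f')$. All its values lie in $[-H,H]$. If $t$ and $t+1$ belong to the same interval of $\mathcal T$, then $w'_t(y_t)=w_{t+1}$. For $f$, this uses (F) and the fact that $\tilde\tau$ extends $\hat\tau$.

Inside $\mathbb S$ we may replace $p_tw'_t$ by $w'_t(y_t)$, and likewise for squares. Summing over each of the at most $K$ intervals gives

$$\big|\mathbb S[w_t-p_tw'_t]\big|\le2HK,\qquad\mathbb S\big[p_t(w'_t)^2-w_t^2\big]\le H^2K.\tag{10}$$

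Since $w_t^2-(p_tw'_t)^2\le2H|w_t-p_tw'_t|$, it follows that

$$\mathbb S[\mathbb V_t(w'_t)]\le H^2K+2H\,\mathbb S\big[|w_t-p_tw'_t|\big].\tag{11}$$

Let $X:=\mathbb S[|e_t|]+2HK$, which is finite. By Eq. 9 and 10, $\mathbb S[\Delta_t]\le\mathbb S[\Gamma_t]\le X$. Using Eq. 9 again,

$$\mathbb S\big[|f_t-p_tf'_t|\big]\le2X,\qquad\mathbb S\big[|v_t-p_tv'_t|\big]\le T+X.$$

We also have $\mathbb V_t(\phi_t)\le2\mathbb V_t(v'_t)+\frac12$. Hence Eq. 11 yields

$$\mathbb S[\mathbb V_t(f'_t)]\le5HX,\qquad\mathbb S[\mathbb V_t(\phi_t)]\le5HT+6HX.\tag{12}$$

**Estimation error.** Let $N_t$ and $\hat p_t$ be the number and the empirical law of the free samples of $(u_t,a_t)$ at the start of the segment. Put $\epsilon_t=\ell/\max\{1,N_t\}$. If $t$ is the $i$-th free visit to the pair, the segment rule gives $\max\{1,N_t\}\ge i/2$. Thus

$$\mathbb S[\epsilon_t]\le2SA\,\ell\,(1+\ln T)\le2SA\ell^2.\tag{13}$$

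Suppose that $N_t\ge1$, and decompose

$$e_t=(\tilde p_t-\hat p_t)\tilde\phi_t+(\hat p_t-p_t)\phi_t+(\hat p_t-p_t)f'_t.$$

The first term is at most $\sqrt{2\epsilon_t\mathbb V_{\tilde p_t}(\tilde\phi_t)}+2H\epsilon_t$ in absolute value, by the definition of a candidate. The triangle inequality gives $d^2(p_t,\tilde p_t)\le8Y\epsilon_t$. So, by Lem. 2,

$$\mathbb V_{\tilde p_t}(\tilde\phi_t)\le4\mathbb V_t(\phi_t)+4\mathbb V_t(f'_t)+64H^2Y\epsilon_t.$$

The second term is bounded by Eq. 8. The third is at most $2\sqrt{2Y\epsilon_t\mathbb V_t(f'_t)}+4HY\epsilon_t$ in absolute value, by Lem. 2 and Eq. 8. Writing $\lesssim$ for inequality up to an absolute constant, we get

$$|e_t|\lesssim\sqrt{\epsilon_t\mathbb V_t(\phi_t)}+\sqrt{Y\epsilon_t\mathbb V_t(f'_t)}+HY\epsilon_t.$$

This also holds when $N_t=0$, because $|e_t|\le2H$.

**Conclusion.** The Cauchy–Schwarz inequality with Eq. 12 and 13 gives

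$$X\lesssim\ell\sqrt{HSAT}+\ell\sqrt{HEX}+HE\ell^2+HK.$$

Solving this quadratic inequality in $\sqrt X$ yields $X\lesssim\ell\sqrt{HSAT}+HE\ell^2+HK$.

By Eq. 9 and 10, $\mathbb S[g^\star-p_tr]\le\mathbb S[\Delta_t]+2HK\le2X$. Each time outside $\mathcal T$ contributes at most $1$ to the regret. Therefore

$$R_T\le2X+W+2\lesssim\ell\sqrt{HSAT}+HE\ell^2+HEB+EB^2.$$

Substituting $B=\widetilde O(EL/\mu^2)$ proves the theorem. ∎

## E Application: Identification of the Automaton

We prove Thm. 3. Set $h=2D+1$ and $x=\min\{\varepsilon^2,1/(64h)\}$. Let $b$ be the least integer with

$$b\ge10B/\eta\qquad\text{and}\qquad(b+1)^Ye^{-bx}\le\delta/(nA).$$

Then $b=\widetilde O(Y/\varepsilon^2+DY+B/\eta)$. Set $I=nAb+E(4B+1)$.

**The client.** A pair is *saturated* once it has $b$ free samples. Its estimate $\hat p$ is the empirical law of those first $b$ samples. A free step is a *hit* if it plays an unsaturated pair, or if its triple $(u_t,a_t,y_t)$ has no entry in $\hat\tau$.

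The client makes $8I$ *attempts*, each starting at the next available free time. In an attempt, it uses backward induction on $(\hat\tau,\hat p)$ to compute a deterministic policy on labels that maximizes the probability of a hit within $h$ steps. This computation involves only saturated pairs and defined entries. The client follows the policy until a hit occurs or $h$ steps have passed. By (F), all these steps are free.

After the last attempt, it lets HOPS process the final observation and outputs $(\hat\tau,\hat p)$. On the event of Thm. 1, the run has at most $8Ih+W$ steps. Since $E\le nA/\eta$, this is the bound claimed in Thm. 3.

**Good events.** Each of the following holds with probability at least $1-\delta$.

1. The event $\mathcal E_t$ holds for all $t$. This was shown in App. B.3.
2. For every pair $(q,a)$, the first $b$ entries of its list of free samples satisfy $d^2(\hat p,p)\le x$. This follows from Eq. 4.
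3. For every edge with $p(y\mid q,a)\ge\eta$, the symbol $y$ occurs at least $4B+1$ times among those $b$ entries. Indeed, its expected count is at least $10B$. By the Chernoff bound and Eq. 1, the failure probability for one edge is at most $e^{-10B/8}\le\delta/E$.

**Progress of an attempt.** Consider an attempt that starts at time $t$. Suppose that $\mathcal E_t$ holds, that every saturated pair has $d^2(\hat p,p)\le x$, and that some pair $(q,a)$ is unsaturated. The state $q$ need not have a label yet. We claim that the attempt produces a hit with conditional probability at least $1/4$.

By Asm. 3 and Markov's inequality, some policy on $\mathcal Q$ reaches $q$ within $2D$ steps with probability at least $1/2$. Let it then play $a$. Until the first hit, the labels identify the states, so this defines a policy on labels. If it reaches $q$ without a hit, its next step is a hit. Its true hit probability is therefore at least $1/2$.

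Now fix any deterministic policy on labels, and compare the laws of an attempt under $p$ and under $\hat p$. A step at an unsaturated pair is a hit under both, and we discard its observation. At every other step, $\sum_y\sqrt{p(y)\hat p(y)}\ge1-1/(128h)$. By induction on the number of steps, the same sum for the two laws of the whole attempt is at least $(1-1/(128h))^h\ge1-1/128$. By Eq. 3, these laws are within $1/8$ in total variation.

The selected policy thus has true hit probability at least $1/2-2/8=1/4$, as claimed.

**Counting attempts.** Call an attempt *successful* if it produces a hit, or if one of the three suppositions above fails at its start. Given the past, every attempt is successful with probability at least $1/4$. The number of successes therefore stochastically dominates a binomial variable with mean $2I$. By the Chernoff bound, it exceeds $I$ with probability at least $1-e^{-I/4}\ge1-\delta$.

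Assume this and the three good events. At most $nAb$ hits play an unsaturated pair. By Thm. 1(c), at most $E(4B+1)$ hits cross an edge with no entry. There are thus at most $I$ hits, so some successful attempt had none. The first two suppositions held at its start, so the third failed: every pair in $\mathcal Q\times\mathcal A$ was already saturated.

In particular, every state has a label and $\iota$ is a bijection. The entries of $\hat\tau$ are correct by Thm. 1(a). Every edge of probability at least $\eta$ has an entry, by the third good event and Thm. 1(c). Finally, $\|\hat p-p\|\le d(\hat p,p)\le\varepsilon$ for every pair. The output is an $(\varepsilon,\eta)$-model with probability at least $1-4\delta$. ∎
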